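# On the accuracy of isotropic estimators of the structure factor, with error bars for mixing hyperuniform processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structure factor $S$ of a stationary point process measures its density fluctuations at each wavelength, and vanishes at the origin when the process is hyperuniform. It is usually estimated from one sample in a bounded window and plotted against the wavenumber $k$. We study how accurate such a plot can be, and how small $k$ may be taken.

For isotropic processes of known intensity in $\mathbb R^d$, $d\ge2$, with integrable pair correlations and a bound on cumulants up to order four, we determine the minimax risk up to explicit constant factors, for every bounded window and every $k>0$. No smoothness of $S$ is assumed. In a convex window the risk has order $(1+k\ell)^{-(d-1)/2}$, for an explicit length $\ell$. On balls, Bartlett's isotropic estimator attains this order at its allowed wavenumbers if and only if $d\le3$.

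We then bound the *relative* error of a smoothly tapered version on a ball of radius $R$, for $2\le d\le4$ and under decay conditions on all cumulants. On a bounded range of wavenumbers where $S>0$, this error is asymptotically normal as soon as $kR\to\infty$. Under isotropy, the limit does not depend on the process. When cumulants decay faster than every power, every finite hyperuniformity exponent is covered.

## 1 Introduction

A stationary point process is *hyperuniform* when the variance of its number of points in a large ball is negligible compared with the volume. When pair correlations are integrable, this means that the structure factor $S$ vanishes at the origin. Evidence for hyperuniformity therefore usually takes the form of an estimated curve $k\mapsto\widehat S(k)$, drawn on logarithmic axes and followed towards $k=0$.

Hawat, Gautier, Bardenet and Lachièze-Rey (2023) compared the available estimators. Among those that use isotropy, the most accurate in their experiments was that of Bartlett (1964), which in dimension three is the scattering formula of Debye (1915). This calls for an explanation, since that estimator has no bandwidth, and unsmoothed periodograms are normally inconsistent. The same authors asked how small a wavenumber a window can reach, and which edge corrections suit the structure factor in irregular windows. They also doubted that existing central limit theorems apply to hyperuniform processes.

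We prove three results, under Assumption A1 of Section 3 for the first two and Assumption A2 of Section 4 for the third.

(i) For isotropic processes, we find the minimax risk for $S(k)$, up to constants, in **every bounded window and at every wavenumber** (Theorem 1). An explicit estimator without tuning parameters attains it. For convex windows this identifies the smallest accessible wavenumber (Corollary 2).

(ii) **Bartlett's estimator is minimax up to a constant in dimensions two and three**, and in no higher dimension (Corollary 3). At fixed $k$, with $N$ points on average, the rate is $N^{-1/4}$ in the plane and $N^{-1/3}$ in space.

(iii) For $2\le d\le4$, a tapered version estimates the curve near zero **uniformly in relative error, down to the scale of the window**. For isotropic processes, its error bars do not depend on the process (Theorem 4). This covers the Ginibre process and the zeros of the Gaussian entire function.

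The reason for (ii) is a coincidence of two exponents. In a window of radius $R$, the sphere of radius $k$ carries about $(kR)^{d-1}$ nearly uncorrelated Fourier modes. Averaging over them leaves a standard deviation of order $(kR)^{-(d-1)/2}$. The spherical average of a plane wave decays like $(kr)^{-(d-1)/2}$, so the correlations at distances $r\gtrsim R$, which the window misses, cause a bias of at most the same order.

Section 2 gives the background. Sections 3 and 4 state the results on absolute and relative error, and Section 5 discusses their limits. The main proofs are in the appendices.

**Related work.** The closest result to (i) is due to Mastrilli (2025). He obtains the minimax rate $N^{-\beta/(2\beta+d)}$ for $\beta$-Hölder structure factors, $0<\beta\le2$, in regular growing windows and without isotropy. Rajala et al. (2023) derive tapered and rotation-averaged estimators and study their bias. Jiao (2026) analyses the leakage caused by windows and masks. We know of no earlier minimax theorem for arbitrary windows, nor of an optimality result for Bartlett's estimator.

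Concerning (iii), Klatt, Last and Henze (2022) and Björklund (2026a) prove central limit theorems for Fourier sums at wavevectors that are fixed or have a nonzero limit. Björklund (2026b) builds a test in which the frequency tends to zero after the window has grown. Mastrilli, Błaszczyszyn and Lavancier (2024) give confidence intervals for the hyperuniformity exponent $\alpha$ under Brillinger mixing when $\alpha<d$, which excludes the two examples in (iii).

Several of our tools are classical.

- The extra regularity of radial Fourier transforms goes back to Schoenberg (1938).
- Theorem 1 follows the approach of Donoho and Liu (1991) to linear functionals. Its estimator combines the edge correction of Ohser (1983) with the centring of Landy and Szalay (1993).
- Lemma C.1 is a version of the sum rules for charged fluids (Martin, 1988).
- Marcinkiewicz's theorem is a known route to normality (Janson, 1988; Nazarov and Sodin, 2012). For point processes it is usually applied when the variance grows polynomially, which we do not assume. Normality of smooth linear statistics in our two examples was proved, by model-specific methods, by Rider and Virág (2007) and Sodin and Tsirelson (2004).

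**Notation.** Throughout, $d\ge2$ and
$$\nu=(d-1)/2 .$$
The letters $x,y,z,q,u,v$ denote vectors. We write $\mathbb B_R$ for the centred ball of radius $R$, $\sigma$ for the uniform probability on the unit sphere, and $\omega_{d-1}$ for the area of that sphere. The Fourier transform is $\hat f(q)=\int f(x)e^{-iq\cdot x}dx$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 2 Point processes and their spectra

Let $\mathcal X$ be a simple stationary point process in $\mathbb R^d$. We choose the unit of length so that its intensity is $1$, and put
$$M(f)=\sum_{x\in\mathcal X}f(x)-\int f .$$

### 2.1 Cumulants

When the correlation functions $\rho^{(m)}$ exist, the factorial cumulant densities $h_m$ are defined by $\rho^{(m)}(x_1,\dots,x_m)=\sum_\pi\prod_{b\in\pi}h_{|b|}((x_i)_{i\in b})$, where $\pi$ ranges over the partitions of $\{1,\dots,m\}$. Thus $h_1=1$ and $h_2(x,y)=h(x-y)$, where $h=g-1$ and $g$ is the pair correlation function. For $m\ge2$, joint cumulants of linear statistics are given by
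$$\kappa\big(M(f_1),\dots,M(f_m)\big)=\sum_\pi\int\prod_{b\in\pi}\prod_{i\in b}f_i(x_b)\;h_{|\pi|}\big((x_b)_{b\in\pi}\big)\prod_{b\in\pi}dx_b. \tag{1}$$

The process is *Brillinger mixing* if, for every $m\ge2$, there is a finite signed measure $c_m$ on $(\mathbb R^d)^{m-1}$ such that
$$\kappa\big(M(f_1),\dots,M(f_m)\big)=\iint f_1(y+x_1)\cdots f_{m-1}(y+x_{m-1})f_m(y)\,dy\,c_m(dx).$$
Its *polyspectra* are then the bounded continuous functions
$$F_m(q)=\int e^{-i\sum_{l<m}q_l\cdot x_l}\,c_m(dx),\qquad q_1+\dots+q_m=0 .$$
For Schwartz functions $f_l$,
$$\kappa\big(M(f_1),\dots,M(f_m)\big)=(2\pi)^{-d(m-1)}\int\prod_{l=1}^m\hat f_l(-q_l)\,F_m(q)\,dq_1\cdots dq_{m-1}. \tag{2}$$

We also use the *product rule* of Leonov and Shiryaev (1959). A joint cumulant of two or more products of centred variables is a sum over the partitions of all the factors that have no singleton and connect all the products. Each partition contributes the product of the cumulants of its blocks.

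### 2.2 The radial structure factor

The structure factor is $S=1+\hat h$ when $h$ is integrable, and $S(q)=F_2(q,-q)$ under Brillinger mixing. Let
$$j(s)=\int e^{-isu_1}\sigma(du)=\Gamma(d/2)\,(2/s)^{d/2-1}J_{d/2-1}(s).$$
This function satisfies $|j|\le1$, $j\ge1/2$ on $[0,1]$, and
$$|j(s)|\le C(1+s)^{-\nu},\qquad j(s)=c\,s^{-\nu}\big(\cos(s-\pi\nu/2)+O(1/s)\big)\quad(s\to\infty). \tag{3}$$
The radial structure factor is $\bar S(k)=\int S(ku)\,\sigma(du)$. When $h$ is integrable,
$$\bar S(k)=1+\int h(x)\,j(k|x|)\,dx .$$
For isotropic processes we simply write $S(k)$.

### 2.3 Benchmark point processes

**The Gauss–Poisson process** (Newman, 1970). Let $h\ge0$ be even, with $\int h\le1$. Draw pairs $\{y,y+x\}$ from a Poisson process of intensity $\frac12h(x)\,dx\,dy$, and add an independent Poisson process of intensity $1-\int h$. The union has generating functional
$$\mathbb E\prod_{x\in\mathcal X}(1+\varphi(x))=\exp\Big(\int\varphi+\tfrac12\iint\varphi(x)\varphi(y)h(x-y)\,dx\,dy\Big). \tag{4}$$
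So it has intensity $1$ and pair correlation function $1+h$, and $h_m=0$ for $m\ge3$. It is isotropic if $h$ is radial.

**Rapidly mixing processes.** For the Poisson, Thomas and Ginibre processes, each $h_m$ is bounded and decays faster than every power of the diameter of its arguments. The same holds for the zeros of the Gaussian entire function (Nazarov and Sodin, 2012), and for independent thinnings of all these. Near zero, $S(k)\asymp k^2$ for Ginibre and $S(k)\asymp k^4$ for the Gaussian zeros.

**Slower decay.** Moving the Ginibre points by independent isotropic $\alpha$-stable vectors, $0<\alpha<2$, gives a Brillinger mixing process with $S(k)\asymp k^\alpha$ near zero and $|c_m|(\{|x|>s\})=O(s^{-\alpha})$.

## 3 Estimating the structure factor in an arbitrary window

**Assumption A1.** The process $\mathcal X$ is simple, stationary and isotropic, with known intensity $1$. For some $B\ge1$,
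$$\int|h|\le B,\qquad \sup|h|\le B,\qquad \sup_x\int|h_3(0,x,y)|\,dy\le B,\qquad \sup_x\iint|h_4(0,x,y,z)|\,dy\,dz\le B .$$
We observe $\mathcal X\cap W$, where $W$ is a bounded Borel set of positive volume.

Let $\mathcal P_B$ be this class of processes. The minimax risk is
$$\mathcal R_B(W,k)=\inf_{\widehat S}\ \sup_{\mathcal X\in\mathcal P_B}\Big(\mathbb E\big|\widehat S-S(k)\big|^2\Big)^{1/2},$$
where $\widehat S$ ranges over all measurable functions of $\mathcal X\cap W$.

### 3.1 An edge-corrected estimator

The window enters through its covariogram $\gamma(x)=|W\cap(W+x)|$ and the spherical mean $\bar\gamma(r)=\int\gamma(ru)\,\sigma(du)$. Fix $k>0$. For a threshold $e>0$, let
$$a_e(x)=\big(|j(k|x|)|-e\big)_+,\qquad \psi_e(x)=\min\Big(1,\frac{a_e(x)}{e\,\bar\gamma(|x|)}\Big),\qquad \Phi(e)=\int a_e\psi_e\,dx,$$
with $0/0=0$. By (3), $a_e$ has compact support. The function $\Phi$ is continuous, nonincreasing, positive on $(0,1)$ and zero at $1$. Hence there is a unique $\varepsilon=\varepsilon(W,k)\in(0,1)$ such that
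$$\Phi(\varepsilon)=\varepsilon. \tag{5}$$

For a bounded even function $b$, define the centred pair sum
$$U_b=\sum_{x,y\in\mathcal X\cap W}^{\ne}b(x-y)-2\sum_{x\in\mathcal X\cap W}\int_Wb(x-y)\,dy+\int_W\int_Wb(x-y)\,dx\,dy .$$
Our estimator is
$$\widehat S_W(k)=1+U_b,\qquad b(x)=\varepsilon\,\psi_\varepsilon(x)\operatorname{sign}j(k|x|). \tag{6}$$
In words, we shrink the Bessel kernel towards zero by $\varepsilon$, divide it by $\bar\gamma$ to correct for edges, and cap the resulting weight at $\varepsilon$. The weights depend only on $W$ and $k$.

**Theorem 1.** *Let $d\ge2$ and $B\ge1$. For every bounded Borel window $W$ of positive volume and every $k>0$,*
$$\frac{\varepsilon(W,k)}{13}\ \le\ \mathcal R_B(W,k)\ \le\ \sup_{\mathcal X\in\mathcal P_B}\Big(\mathbb E\big|\widehat S_W(k)-S(k)\big|^2\Big)^{1/2}\ \le\ 5B\,\varepsilon(W,k).$$

The proof is in Appendix A.

Isotropy cannot be dropped. Given a wavevector $q$, choose an even $h$ with $0\le h\le1$ and $\int h=1$, supported outside $W-W$ and inside $\{\cos(q\cdot x)\ge1/2\}$. By (4), the associated Gauss–Poisson process is exactly Poisson in $W$, yet $S(q)\ge3/2$. Without isotropy, the minimax risk for $S(q)$ is therefore at least $1/4$ in every window.

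### 3.2 The smallest accessible wavenumber

Define the *resolution length* $\ell_W$ of the window by
$$\int_{|x|\le\ell_W}\frac{dx}{\max(1,\bar\gamma(|x|))}=1 .$$

**Corollary 2.** *The following hold for all $k>0$, with constants depending only on $d$ and $B$.*

1. *For every window, $\mathcal R_B(W,k)\ge1/52$ whenever $k\le1/\ell_W$.*
2. *For every convex window, $\mathcal R_B(W,k)\asymp(1+k\ell_W)^{-\nu}$.*
3. *If $R\ge1$, $W\subset\mathbb B_R$ and $|W|\ge(1-2^{-d-2})|\mathbb B_R|$, then $\mathcal R_B(W,k)\asymp(1+kR)^{-\nu}$.*
4. *For a planar rectangle with sides $L_1\ge L_2\ge1$, we have $\ell_W\asymp(L_1L_2^2)^{1/3}$.*

The proof is in Appendix B. In convex windows, uniformly consistent estimation over $\mathcal P_B$ is thus possible exactly when $k\ell_W\to\infty$. Part 3 shows that a mask covering a small fixed fraction of a ball costs only a constant factor, however irregular it is.

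For a rectangle, the two sets of allowed wavevectors discussed by Hawat et al. (2023) start at orders $1/L_1$ and $1/L_2$. By part 4, the threshold for $\mathcal P_B$ in an elongated rectangle lies strictly between these orders.

### 3.3 Bartlett's isotropic estimator

On $W=\mathbb B_R$, Bartlett's estimator is
$$\widehat S_{\rm BI}(k)=1+\frac1{|W|}\sum_{x,y\in\mathcal X\cap W}^{\ne}j(k|x-y|).$$
Following Hawat et al. (2023), call $k>0$ *allowed* if $J_{d/2}(kR)=0$. This implies $kR>1$.

**Corollary 3.** *Let $R\ge1$. If $d\in\{2,3\}$, then for every allowed $k$,*
$$\sup_{\mathcal X\in\mathcal P_B}\Big(\mathbb E\big|\widehat S_{\rm BI}(k)-S(k)\big|^2\Big)^{1/2}\asymp\mathcal R_B(\mathbb B_R,k)\asymp(kR)^{-\nu},$$
*with constants depending only on $d$ and $B$. If $d\ge4$, the left-hand side is at least $c/(kR)$ for allowed $k\le1$. Its ratio to the minimax risk then diverges as $kR\to\infty$.*

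The proof is in Appendix B.

## 4 Error bars near zero

For a hyperuniform process, an absolute error of order $(kR)^{-\nu}$ can be much larger than $S(k)$. A logarithmic plot requires control of the relative error.

**Assumption A2.** The process $\mathcal X$ is simple, stationary and Brillinger mixing, and one of the following holds.

- **(a)** For some $\alpha\in[0,2)$, we have $\bar S(k)\asymp k^\alpha$ as $k\to0$, and $|c_m|(\{|x|>s\})\le C_ms^{-\alpha}$ for all $m\ge2$ and $s>0$.
- **(b)** Every $|c_m|$ has finite moments of all orders, and $S$ vanishes at the origin to some finite order $\alpha>0$.

We fix $k_0>0$ such that $\bar S>0$ on $(0,k_0]$.

The case $\alpha=0$ is simply Brillinger mixing with $S(0)>0$. In case (b), $S$ is smooth and nonnegative, so $\alpha$ is an even integer and again $\bar S(k)\asymp k^\alpha$. Isotropy is not assumed.

### 4.1 The tapered estimator

Bartlett's estimator has a large relative bias near zero in case (b). Indeed, for a ball, $\gamma(x)/|W|=1-c|x|/R+O(|x|^2/R^2)$. As $R\to\infty$ and $k\to0$ through allowed values, it follows that
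$$R\,\big(\mathbb E\widehat S_{\rm BI}(k)-\bar S(k)\big)\longrightarrow-c\int|x|\,c_2(dx)=c'\int\frac{S(q)}{|q|^{d+1}}\,dq>0 .$$
The equality uses $S(0)=0$ and $|x|=c''\int(1-\cos(q\cdot x))|q|^{-d-1}dq$. The relative bias therefore diverges for $k\ll R^{-1/\alpha}$.

We remove this boundary term by tapering, as in Rajala et al. (2023). Fix a smooth, radial $t\ge0$ supported in $\mathbb B_1$, with $\int t^2=1$. Put
$$\widehat\rho=\frac{\sum_{x\in\mathcal X}t(x/R)}{R^d\,\hat t(0)},\qquad
\widehat S_t(k)=\frac1{\widehat\rho R^d}\int\Big|\sum_{x\in\mathcal X}t(x/R)e^{-iku\cdot x}-\widehat\rho R^d\,\hat t(kRu)\Big|^2\sigma(du),$$
with $\widehat S_t=0$ if $\widehat\rho=0$. This estimator uses only $\mathcal X\cap\mathbb B_R$, and does not require the intensity to be known. Let
$$v_t=\frac2{\omega_{d-1}}\int_{\mathbb R^{d-1}}\big|\widehat{t^2}(z,0)\big|^2\,dz .$$

### 4.2 The law of the relative error

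**Theorem 4.** *Let $2\le d\le4$, suppose that Assumption A2 holds, and let $R\to\infty$.*

1. *For every $\eta\in(0,\nu)$,*
$$\sup_{1/R\le k\le k_0}(kR)^{\nu-\eta}\,\bigg|\frac{\widehat S_t(k)}{\bar S(k)}-1\bigg|=O_{\mathbb P}(1).$$
2. *If $k=k_R\le k_0$ and $kR\to\infty$, then*
$$(kR)^\nu\,\frac{\widehat S_t(k)-\bar S(k)}{\big(\int S(ku)^2\sigma(du)\big)^{1/2}}\ \Longrightarrow\ \mathcal N(0,v_t).$$
*For finitely many fixed distinct $\lambda_i\in(0,1]$, these statistics at the wavenumbers $\lambda_ik$ are asymptotically independent. In particular, if $\mathcal X$ is isotropic,*
$$(kR)^{\nu}\bigg(\frac{\widehat S_t(k)}{S(k)}-1\bigg)\ \Longrightarrow\ \mathcal N(0,v_t). \tag{7}$$
3. *Suppose that $\mathcal X$ is isotropic and $S(k)\sim ck^\alpha$ as $k\to0$. For fixed $T>0$, the ratio $\widehat S_t(T/R)/S(T/R)$ converges to a nondegenerate law that depends only on $d,\alpha,t$ and $T$.*

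In (7), $kR$ may diverge arbitrarily slowly, and part 3 shows that it must diverge for the ratio to concentrate. For an isotropic process, an asymptotic 95% confidence interval for $\log S(k)$ is
$$\log\widehat S_t(k)\pm1.96\,\sqrt{v_t}\,(kR)^{-\nu}.$$
Its width is known before the data are seen.

The proof, in Appendix D, uses the wavelength as unit of length. Define the rescaled field
$$M_k(f)=k^{(d-\alpha)/2}M\big(f(k\,\cdot)\big).$$
It satisfies (2) with $F_m$ replaced by
$$G_{m,k}(q)=k^{m(d-\alpha)/2-d}F_m(kq).$$
When $\alpha>0$, the prefactor can diverge as $k\to0$, and when $\alpha\ge d$ it does so for every $m$. The key step is to show that hyperuniformity, although a second-order property, forces enough cancellation in all higher orders.

**Proposition 5.** *Let $d\ge2$ and suppose that Assumption A2 holds. For all $m\ge2$ and $k_1>0$, there are $C$ and $A$ such that*
$$|G_{m,k}(q)|\le C(1+|q|)^A\qquad\text{for all $q$ and all }0<k\le k_1 .$$
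*For $m\ge3$, moreover, $G_{m,k}\to0$ pointwise as $k\to0$.*

The proof is in Appendix C.

### 4.3 The hyperuniformity exponent

In the setting of Theorem 4, suppose that $\mathcal X$ is isotropic and $S(k)=ck^\alpha(1+O(k^\beta))$ for some $\beta>0$. For isotropic processes in case (b), this expansion holds automatically with $\beta=2$. Let $\widehat\alpha=\log_2\big(\widehat S_t(2k)/\widehat S_t(k)\big)$. If $kR\to\infty$ and $k^\beta(kR)^\nu\to0$, then Theorem 4 and the delta method give
$$(kR)^\nu(\widehat\alpha-\alpha)\ \Longrightarrow\ \mathcal N\Big(0,\ \frac{(1+2^{1-d})\,v_t}{(\log2)^2}\Big).$$
One sample thus yields asymptotically exact confidence intervals for $\alpha$, without the restriction $\alpha<d$.

## 5 Summary and discussion

For isotropic processes with integrable pair correlations and bounded cumulant marginals up to order four, the scalar equation (5) gives the best achievable accuracy in any window, up to constants. On a disc or a three-dimensional ball, Bartlett's estimator already reaches it. Under Assumption A2 and for $d\le4$, a smooth taper gives the same order of *relative* accuracy. This justifies reading the logarithmic plot down to large multiples of $1/R$.

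The lower bound in Theorem 1 concerns the worst case over $\mathcal P_B$, and is proved with processes close to Poisson. We do not claim that the rate in (7) is optimal within a smoother or hyperuniform subclass, where averaging over neighbouring wavenumbers can help.

Assumption A2 excludes stealthy processes and processes that are not Brillinger mixing, such as those with Bragg peaks. The restriction $d\le4$ in Theorem 4 is used only to bound the bias.

## References

Bartlett, M. S. (1964). The spectral analysis of two-dimensional point processes. *Biometrika* 51.

Björklund, M. (2026a). Completely positive entropy and Fourier central limit theorems for stationary random measures. arXiv:2608.22342.

Björklund, M. (2026b). Randomized spectral inference for hyperuniformity. arXiv:2609.27961.

Debye, P. (1915). Zerstreuung von Röntgenstrahlen. *Ann. Phys.* 351.

Donoho, D. L., Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* 19.

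Hawat, D., Gautier, G., Bardenet, R., Lachièze-Rey, R. (2023). On estimating the structure factor of a point process, with applications to hyperuniformity. *Stat. Comput.* 33. arXiv:2203.08749.

Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Ann. Probab.* 16.

Jiao, Y. (2026). Spectral leakage and masking effects in the measurement of hyperuniformity. arXiv:2606.24904.

Klatt, M. A., Last, G., Henze, N. (2022). A genuine test for hyperuniformity. arXiv:2210.12790, revised 2026.

Landy, S. D., Szalay, A. S. (1993). Bias and variance of angular correlation functions. *Astrophys. J.* 412.

Last, G., Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Leonov, V. P., Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* 4.

Martin, P. A. (1988). Sum rules in charged fluids. *Rev. Mod. Phys.* 60.

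Mastrilli, G. (2025). Minimax estimation of the structure factor of spatial point processes. arXiv:2511.14551.

Mastrilli, G., Błaszczyszyn, B., Lavancier, F. (2024). Estimating the hyperuniformity exponent of point processes. arXiv:2407.16797.

Nazarov, F., Sodin, M. (2012). Correlation functions for random complex zeroes: strong clustering and local universality. *Comm. Math. Phys.* 310.

Newman, D. S. (1970). A new family of point processes which are characterized by their second moment properties. *J. Appl. Probab.* 7.

Ohser, J. (1983). On estimators for the reduced second moment measure of point processes. *Math. Operationsforsch. Statist. Ser. Statist.* 14.

Rajala, T. A., Olhede, S. C., Grainger, J. P., Murrell, D. J. (2023). What is the Fourier transform of a spatial point process? *IEEE Trans. Inform. Theory* 69. arXiv:2009.01474.

Rider, B., Virág, B. (2007). The noise in the circular law and the Gaussian free field. *Int. Math. Res. Not.*

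Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* 39.

Sodin, M., Tsirelson, B. (2004). Random complex zeroes, I. Asymptotic normality. *Israel J. Math.* 144.

## Appendix A. Proof of Theorem 1

**Lemma A.1.** *Under Assumption A1, for every bounded radial $b$,*
$$\mathbb EU_b=\int bh\bar\gamma\,dx,\qquad \operatorname{Var}U_b\le15B^2\int b^2\bar\gamma\,dx .$$

*Proof.* Let $f(x,y)=b(x-y)\mathbf 1_W(x)\mathbf 1_W(y)\mathbf 1_{x\ne y}$. Then $U_b=\iint f\,dM\,dM$, and $\mathbb EU_b=\iint f(x,y)h(x-y)\,dx\,dy=\int bh\gamma$. Since $b$ and $h$ are radial, we may replace $\gamma$ by $\bar\gamma$. Likewise $\|f\|_2^2=\int b^2\bar\gamma$.

The variance consists of two pairing terms and a fourth-cumulant term. Each pairing term equals $\langle f,(\Sigma\otimes\Sigma)f\rangle$, where $\Sigma\varphi=\varphi+h*\varphi$. As $\|\Sigma\|\le1+B$, together they contribute at most $8B^2\|f\|_2^2$.

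We expand the fourth-cumulant term by (1). Since $f$ vanishes on the diagonal, it equals
$$2\int f(x,y)^2h_2(x,y)+4\int f(x,y)f(x,z)h_3(x,y,z)+\int f(x,y)f(z,z')h_4(x,y,z,z').$$
Bound each product of two values of $f$ by half the sum of their squares. By the symmetry of $h_m$ and Assumption A1, each of the three integrals is at most $B\|f\|_2^2$ in absolute value. The total is at most $(8B^2+7B)\|f\|_2^2$. ∎

**Lemma A.2.** *Let $h\ge0$ be radial, with $\int h\le1$ and $\int h^2\bar\gamma\le1/4$. Let $P_h$ be the law of the associated Gauss–Poisson process restricted to $W$, and $P_0$ the unit Poisson law on $W$. Then $d_{\rm TV}(P_h,P_0)\le1/5$.*

*Proof.* Put $f(x,y)=h(x-y)$ on $W^2$, so that $\|f\|_2^2\le1/4$. Let $I_n$ be the multiple Wiener–Itô integrals under $P_0$. Integrals of different orders are orthogonal, and for bounded $\varphi$,
$$\mathbb E_0I_n(F)^2\le n!\,\|F\|_2^2,\qquad \mathbb E_0\Big[I_n(F)\prod_{x\in\mathcal X}(1+\varphi(x))\Big]=e^{\int\varphi}\langle F,\varphi^{\otimes n}\rangle;$$
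see Last and Penrose (2017, Chapters 12 and 18). The series
$$D=\sum_{n\ge0}\frac{I_{2n}(f^{\otimes n})}{2^nn!}$$
therefore converges in $L^2(P_0)$, and
$$\mathbb E_0D^2\le\sum_{n\ge0}\binom{2n}n4^{-n}\|f\|_2^{2n}=(1-\|f\|_2^2)^{-1/2}\le2/\sqrt3 .$$
Summing the second identity shows that the finite signed measure $D\,dP_0$ has the generating functional (4). It is therefore equal to $P_h$. Finally, $d_{\rm TV}(P_h,P_0)\le\frac12(\mathbb E_0D^2-1)^{1/2}\le1/5$. ∎

In the rest of this appendix, $a=a_\varepsilon$, $\psi=\psi_\varepsilon$, and $j$ stands for $j(k|x|)$. Recall that $\int a\psi=\varepsilon$.

**Upper bound.** For the weight $b$ in (6), we have $|b|\bar\gamma=\min(\varepsilon\bar\gamma,a)$. Since $\psi=1$ wherever $a>\varepsilon\bar\gamma$,
$$|j-b\bar\gamma|\le\varepsilon+(a-\varepsilon\bar\gamma)_+\le\varepsilon+a\psi .$$
By Lemma A.1, the bias $\int h\,(b\bar\gamma-j)$ is at most $\varepsilon\|h\|_1+\|h\|_\infty\int a\psi\le2B\varepsilon$ in absolute value. Also $\int b^2\bar\gamma\le\varepsilon\int a\psi=\varepsilon^2$. The mean squared error is thus at most $19B^2\varepsilon^2$.

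**Lower bound.** Let $\Lambda=\max(1,\int\psi)$ and
$$h_\pm=\frac{\psi\,\mathbf 1_{\{\pm j>0\}}}{2\Lambda}.$$
The associated Gauss–Poisson processes belong to $\mathcal P_B$, as does the Poisson process. Since $\psi\bar\gamma\le a/\varepsilon$, we have $\int h_\pm^2\bar\gamma\le1/4$, so Lemma A.2 applies.

Wherever $\psi>0$, we have $|j|=a+\varepsilon$. Hence $\int|j|\psi=\varepsilon(1+\int\psi)\ge\varepsilon\Lambda$. For one of the two signs, the structure factor at $k$ therefore differs from the Poisson value $1$ by at least $\varepsilon/4$.

Any estimate is at distance at least $\varepsilon/8$ from one of these two values. By Lemma A.2, under one of the two laws the error is at least $\varepsilon/8$ with probability at least $(1-1/5)/2=2/5$. The corresponding mean squared error is at least $\varepsilon^2/160\ge(\varepsilon/13)^2$. ∎

## Appendix B. Proofs of Corollaries 2 and 3

**Proof of Corollary 2.** Put $w=1/\max(1,\bar\gamma)$ and $\ell=\ell_W$. From the definition of $\Phi$,
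$$e\int_{\{|j|\ge2e\}}w\,dx\ \le\ \Phi(e)\ \le\ \frac1e\int_{\{|j|>e\}}j^2w\,dx. \tag{B.1}$$
Since $\Phi$ is nonincreasing, $\varepsilon$ lies between $e$ and $\Phi(e)$ for every $e>0$. By Theorem 1, it is enough to estimate $\varepsilon$.

*Part 1.* If $k\ell\le1$, then $j\ge1/2$ on $\mathbb B_\ell$. By (B.1), $\Phi(1/4)\ge1/4$, so $\varepsilon\ge1/4$.

*Part 2.* For convex $W$, the function $\bar\gamma$ is nonincreasing, so $w$ is nondecreasing.

For the upper bound we may assume $k\ell\ge1$, since $\varepsilon<1$. Take $e=C_1(k\ell)^{-\nu}$, with $C_1$ so large that $\{|j|>e\}\subset\mathbb B_\ell$. By (3), (B.1) and Chebyshev's integral inequality for the nondecreasing functions $w(r)$ and $r^{d-1}$,
$$\Phi(e)\le\frac{Ck^{-2\nu}}e\int_0^\ell w(r)\,dr\le\frac{C(k\ell)^{-2\nu}}e\int_0^\ell w(r)r^{d-1}dr\le\frac{C(k\ell)^{-2\nu}}e .$$
Thus $\varepsilon\le\max(e,\Phi(e))\le C(k\ell)^{-\nu}$.

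For the lower bound, the mean of $j^2$ over $\{\ell\le|x|\le2\ell\}$ is a positive continuous function of $k\ell\in[0,\infty)$. By (3), it is at least $c(1+k\ell)^{-2\nu}$. The supremum of $j^2$ on this annulus is at most $C(1+k\ell)^{-2\nu}$. For $e=c_1(1+k\ell)^{-\nu}$ with $c_1$ small, it follows that $|j|\ge2e$ on a fixed fraction of the annulus. On the annulus, $w\ge w(\ell)\ge1/|\mathbb B_\ell|$. So (B.1) gives $\Phi(e)\ge ce$, and $\varepsilon\ge\min(e,\Phi(e))\ge ce$.

*Part 3.* For $|x|\le R$, the covariogram of $\mathbb B_R$ is at least $2^{-d}|\mathbb B_R|$. It is everywhere at most $|\mathbb B_R|$, so $\ell_{\mathbb B_R}\asymp R$. Shrinking the window cannot decrease the minimax risk, so part 2 gives the lower bound.

For the upper bound, $\gamma(x)\ge2^{-d-1}|\mathbb B_R|$ when $|x|\le R$, so that $w\le CR^{-d}$ on $\mathbb B_R$. For $kR\ge1$ and $e=C_1(kR)^{-\nu}$, (B.1) gives $\Phi(e)\le C(kR)^{-2\nu}/e$, and we conclude as before.

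*Part 4.* Here $\gamma(x)=(L_1-|x_1|)_+(L_2-|x_2|)_+$. For $r\le L_1/2$, this gives $\bar\gamma(r)\asymp L_1L_2\min(1,L_2/r)$, and the last quantity is at least $1$. Therefore
$$\int_{\mathbb B_s}w\,dx\asymp\frac{s^2}{L_1L_2}+\frac{s^3}{L_1L_2^2}\qquad(s\le L_1/2).$$
Let $s_0=(L_1L_2^2)^{1/3}\in[L_2,L_1]$. Taking $s=cs_0$ gives $\ell\ge cs_0$. Taking $s=Cs_0$ gives $\ell\le Cs_0$, provided that $Cs_0\le L_1/2$. Otherwise $L_1\asymp s_0$, and the upper bound follows from $|\mathbb B_\ell|\le|W|\le L_1^2$. ∎

**Proof of Corollary 3.** For allowed $k$, the Fourier transform of $\mathbf 1_W$ vanishes on the sphere of radius $k$. Hence $\int_Wj(k|x-y|)\,dy=0$ for every $x$, and $\widehat S_{\rm BI}(k)=1+U_b$ with $b=j(k|\cdot|)/|W|$. By Lemma A.1 and (3),
$$\operatorname{Var}\widehat S_{\rm BI}(k)\le\frac{15B^2}{|W|}\int_{\mathbb B_{2R}}j(k|x|)^2dx\le CB^2(kR)^{-2\nu}.$$
The bias is $-\int h(x)j(k|x|)(1-\gamma(x)/|W|)\,dx$, and $1-\gamma(x)/|W|\asymp\min(1,|x|/R)$. If $d\le3$, then $\nu\le1$, and the absolute bias is at most
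$$CB\sup_{r>0}\,(kr)^{-\nu}\min(1,r/R)=CB(kR)^{-\nu}.$$
Corollary 2 gives the matching lower bound.

Now let $d\ge4$ and $k\le1$. For small $c$, the Gauss–Poisson process with $h=ck^d\mathbf 1_{\{1/2\le k|x|\le1\}}$ lies in $\mathcal P_B$. Since $j\ge1/2$ on the support of $h$, its absolute bias is at least $c/(kR)$. As $\nu>1$, the last claim follows. ∎

## Appendix C. Proof of Proposition 5

If $\alpha=0$, then $G_{m,k}(q)=k^{d(m/2-1)}F_m(kq)$ with $F_m$ bounded, and the claim is immediate. Assume from now on that $\alpha>0$, so that $S(0)=0$.

In case (a), integrating the tail bound and using $\alpha<2$ gives
$$\int\min(1,s^2|x|^2)\,|c_m|(dx)\le C_ms^\alpha\qquad(s>0). \tag{C.1}$$
In both cases,
$$S(q)\le C|q|^\alpha. \tag{C.2}$$
In case (a) this follows from (C.1) and $S(q)=\int(\cos(q\cdot x)-1)\,c_2(dx)$. In case (b) it follows from Taylor's formula. Both displays also hold trivially when $\alpha=0$.

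**Lemma C.1 (sum rules).** *Let $m\ge3$, and let $\beta$ be a multi-index with $|\beta|<\alpha/2$. The marginal of the measure $x_1^\beta\,c_m(dx)$ on the variables $(x_2,\dots,x_{m-1})$ is zero. The same holds after any permutation of $x_1,\dots,x_{m-1}$.*

*Proof.* In case (a) only $\beta=0$ occurs, so the measure is finite in both cases.

Fix real $f_2,\dots,f_m\in C_c^\infty$. By the expression of cumulants in terms of moments, there is a polynomial $Y(y)$ in the variables $M(f_l(\cdot-y))$ such that, for every centred linear statistic $\xi$,
$$\kappa\big(\xi,M(f_2(\cdot-y)),\dots,M(f_m(\cdot-y))\big)=\mathbb E[\xi\,Y(y)].$$
By stationarity, the coefficients of this polynomial do not depend on $y$.

By the product rule, $\operatorname{Cov}(Y(0),Y(y))$ is a finite sum of products of bounded cumulants. Each product contains a cumulant that involves both locations, and such a cumulant is integrable in $y$ by Brillinger mixing. For real $\chi\in C_c^\infty$, the variable $Z_L=\int\chi(y/L)Y(y)\,dy$ therefore has variance $O(L^d)$. For real $\varphi\in C_c^\infty$, (2) and (C.2) give $\operatorname{Var}M(\varphi(\cdot/L))=O(L^{d-\alpha})$.

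Let $\mu$ be the finite signed measure defined by $\int f\,d\mu=\kappa(M(f),M(f_2),\dots,M(f_m))$. It has a finite absolute moment of order $|\beta|$. With $\Psi(z)=\int\chi(y)\varphi(y+z)\,dy$, stationarity and the Cauchy–Schwarz inequality give
$$\int\Psi(x/L)\,\mu(dx)=L^{-d}\operatorname{Cov}\big(M(\varphi(\cdot/L)),Z_L\big)=O(L^{-\alpha/2}).$$

Take $\int\chi=1$. The map $\varphi\mapsto\Psi$ is then invertible on polynomials. By cutting off a suitable polynomial far from the origin, we can arrange that $\Psi(z)=z^\beta$ near $0$. Then $|\Psi(z)|\le C|z|^{|\beta|}$ everywhere. Multiplying the last display by $L^{|\beta|}$ and letting $L\to\infty$ gives $\int x^\beta\mu(dx)=0$, by dominated convergence.

This holds for all $|\beta|<\alpha/2$ and all $f_l$. Expanding $x_1^\beta=((y+x_1)-y)^\beta$ and absorbing the powers of $y$ into $f_m$, we obtain
$$\int f_m(y)\Big[\int x_1^\beta f_2(y+x_2)\cdots f_{m-1}(y+x_{m-1})\,c_m(dx)\Big]dy=0 .$$
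The bracket is continuous in $y$ and $f_m$ is arbitrary, so the bracket vanishes at $y=0$. This proves the first claim. The second follows from the symmetry of $c_m$. ∎

**Case (a).** For $m\ge3$, Lemma C.1 allows us to replace $e^{-iq_l\cdot x_l}$ by $e^{-iq_l\cdot x_l}-1$, for $l=1,2$, in the definition of $F_m$. By (C.1), $|F_m(q)|\le C|q|^\alpha$. By (C.2), this also holds for $m=2$. Hence
$$|G_{m,k}(q)|\le C\,k^{(d-\alpha)(m/2-1)}|q|^\alpha ,$$
and both claims follow because $\alpha<2\le d$.

**Case (b).** Write $\alpha=2p$. Each $F_m$ is smooth. Let $n_m\in\{0,1,\dots,\infty\}$ be its order of vanishing at $0$, and let $P_m$ be its homogeneous Taylor term of degree $n_m$ when $n_m<\infty$. Since $F_m$ is bounded,
$$|F_m(q)|\le C|q|^n\qquad\text{for every integer }0\le n\le n_m. \tag{C.3}$$
Put $\theta_m=(n_m-d)/m$, so that $\theta_2=(\alpha-d)/2$. We claim that
$$\theta_m>\theta_2\qquad\text{for every }m\ge3. \tag{C.4}$$
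Since $G_{m,k}(q)=k^{-m\theta_2-d}F_m(kq)$, the proposition follows from (C.3) and (C.4).

*Large $m$.* By Lemma C.1, applied to one variable at a time, we may subtract from each factor $e^{-iq_l\cdot x_l}$ in $F_m$ its Taylor polynomial of degree $p-1$. Each remainder is at most $|q_l|^p|x_l|^p$ in modulus. Thus $n_m\ge p(m-1)$, and
$$\theta_m\ge p-\frac{p+d}m>p-\frac d2=\theta_2\qquad\text{for }m>2+2p/d .$$

*All $m$.* It follows that $\theta=\min_{m\ge2}\theta_m$ exists and is attained at finitely many $m$. Consider $\xi_k(f)=k^{-\theta}M(f(k\,\cdot))$ for Schwartz functions $f$. By (2), (C.3) and dominated convergence, as $k\to0$,
$$\kappa\big(\xi_k(f_1),\dots,\xi_k(f_m)\big)\longrightarrow
\begin{cases}0&\text{if }\theta_m>\theta,\\[2pt]
(2\pi)^{-d(m-1)}\displaystyle\int\prod_l\hat f_l(-q_l)\,P_m(q)\,dq&\text{if }\theta_m=\theta.\end{cases} \tag{C.5}$$

For real $f$, all moments of $\xi_k(f)$ therefore converge. Any subsequential limit law has these limiting moments, so it has only finitely many nonzero cumulants. By Marcinkiewicz's theorem, such a law is Gaussian or degenerate (see Janson, 1988). Hence the limit in (C.5) vanishes for $m\ge3$ when $f_1=\dots=f_m$ is real.

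By polarization and multilinearity, the limit vanishes for $m\ge3$ and all complex Schwartz functions $f_1,\dots,f_m$. If $\theta_m=\theta$ for some $m\ge3$, this forces $P_m=0$, a contradiction. So the minimum is attained only at $m=2$, which is (C.4). ∎

## Appendix D. Proof of Theorem 4

Write $T=kR$. For $\tau\in C_c^\infty$, let
$$\zeta_\tau(q)=R^{-d/2}M\big(\tau(\cdot/R)\,e^{-iq\cdot(\cdot)}\big),\qquad
\xi_\tau(v)=k^{-\alpha/2}\zeta_\tau(kv)=M_k\big(T^{-d/2}\tau(\cdot/T)\,e^{-iv\cdot(\cdot)}\big).$$
We first study the estimator with known intensity,
$$Q(k)=\int|\zeta_t(ku)|^2\sigma(du)=k^\alpha\int\xi_t(u)\,\xi_t(-u)\,\sigma(du).$$
The estimates in the three lemmas below are uniform in $0<k\le2k_0$ and $T\ge1$, and $o(1)$ refers to $T\to\infty$. We abbreviate $G(q)=G_{2,k}(q,-q)=k^{-\alpha}S(kq)$.

**Lemma D.1 (cumulants).** *For $1\le l\le m$, let*
$$Y_l=\int w_l(u)\,\xi_{\tau_l}(\lambda_lu)\,\xi_{\tau_l'}(-\lambda_lu)\,\sigma(du),$$
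*where the radii $\lambda_l>0$, the functions $\tau_l,\tau'_l\in C_c^\infty$ and the bounded weights $w_l$ are fixed. For $m\ge2$,*
$$\kappa(Y_1,\dots,Y_m)=O\big(T^{-(d-1)(m-1)}\big).$$

*Proof.* Apply (2) to $M_k$ and substitute $z_l=T(v_l-q_l)$. For $n\ge2$ this gives
$$\kappa\big(\xi_{\tau_1}(v_1),\dots,\xi_{\tau_n}(v_n)\big)=\frac{T^{d-dn/2}}{(2\pi)^{d(n-1)}}\int_{\sum z_l=T\sum v_l}\prod_l\hat\tau_l(z_l)\;G_{n,k}(v-z/T)\,dz. \tag{D.1}$$
The $\hat\tau_l$ decay faster than every power, and $G_{n,k}$ grows at most polynomially by Proposition 5. For $v_l$ in a bounded set, the cumulant (D.1) is therefore at most
$$C\,T^{d-dn/2}\Big(1+T\Big|\sum_lv_l\Big|\Big)^{-d} \tag{D.2}$$
in modulus.

Expand $\kappa(Y_1,\dots,Y_m)$ by the product rule. A partition with $V$ blocks defines a connected multigraph whose vertices are the blocks. Its $l$th edge joins the blocks containing the two factors of $Y_l$, and carries the variable $u_l$. There are no singletons, so $V\le m$. The powers of $T$ in front of (D.2) multiply to $T^{dV-dm}$.

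It remains to integrate the $V$ decaying factors. Choose a rooted spanning tree, and bound the factor of the root by $1$. Integrate the variables of the tree edges, moving outwards from the root. At each step, the variable appears in only one remaining factor, that of the child. Since $\sigma$ gives mass $O(s^{d-1})$ to every ball of radius $s$,
$$\sup_{z\in\mathbb R^d}\int(1+T|\lambda u-z|)^{-d}\sigma(du)\le C_\lambda T^{-(d-1)} .$$
The partition thus contributes at most
$$C\,T^{dV-dm-(d-1)(V-1)}=C\,T^{V-m}\,T^{-(d-1)(m-1)}. \tag{D.3}$$
As $V\le m$, the lemma follows. ∎

**Lemma D.2 (variance).** *We have*
$$T^{2\nu}k^{-2\alpha}\operatorname{Var}Q(k)=v_t\int G(u)^2\sigma(du)+o(1).$$
*For fixed $\lambda\ne\lambda'$ in $(0,1]$, moreover, $k^{-2\alpha}\operatorname{Cov}(Q(\lambda k),Q(\lambda'k))=O(T^{-d})$.*

*Proof.* We first check that $G$ is continuous on $\mathbb B_2$, uniformly in $k$. In case (b), $|\nabla S(q)|\le C|q|^{\alpha-1}$, so $\nabla G$ is bounded there. If $\alpha=0$, we use the uniform continuity of $S$. If $0<\alpha<2$, then for $q,q'\in\mathbb B_2$,
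$$|\cos(kq\cdot x)-\cos(kq'\cdot x)|\le C\min(1,k^2|q-q'||x|^2),$$
and (C.1) gives $|G(q)-G(q')|\le C|q-q'|^{\alpha/2}$.

Use this continuity for $|z|\le\sqrt T$, and (C.2) for $|z|>\sqrt T$. For unit vectors $u$, we obtain
$$|G(u-z/T)-G(u)|\le o(1)\,(1+|z|)^{\alpha+1}.$$
Since $\hat t*\hat t=(2\pi)^d\,\widehat{t^2}$, formula (D.1) with $n=2$ gives, uniformly in unit vectors $u,v$,
$$\mathbb E[\xi_t(u)\xi_t(-v)]=G(u)\,\widehat{t^2}(T(u-v))+o(1)\,(1+T|u-v|)^{-d}.$$

In the product rule for the variance, the one-block partition contributes $O(T^{-d})$ by (D.3). The two pairings contribute equally, by the change of variables $v\mapsto-v$. Thus
$$k^{-2\alpha}\operatorname{Var}Q(k)=2\iint\big|\mathbb E[\xi_t(u)\xi_t(-v)]\big|^2\sigma(du)\sigma(dv)+O(T^{-d}).$$
Rescaling the sphere around $u$ to its tangent plane, and using that $t$ is radial, we find
$$2T^{d-1}\int\big|\widehat{t^2}(T(u-v))\big|^2\sigma(dv)\longrightarrow v_t .$$
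This proves the first claim.

For the second, $|\lambda u\pm\lambda'v|\ge|\lambda-\lambda'|$. By (D.2) the pairings are $O(T^{-2d})$, and the one-block partition is again $O(T^{-d})$. ∎

**Lemma D.3 (bias).** *For $d\le4$, the quantity $T^\nu k^{-\alpha}|\mathbb EQ(k)-\bar S(k)|$ is bounded and tends to $0$ as $T\to\infty$.*

*Proof.* Note that $\nu<2$. In case (b), (D.1) gives
$$k^{-\alpha}\mathbb EQ(k)=(2\pi)^{-d}\iint\hat t(z)^2\,G(u-z/T)\,dz\,\sigma(du).$$
The function $(2\pi)^{-d}\hat t^{\,2}$ is an even, rapidly decaying probability density, and $|\nabla^2G(q)|\le C|q|^{\alpha-2}$. By Taylor's formula, $k^{-\alpha}|\mathbb EQ(k)-\bar S(k)|=O(T^{-2})$.

In case (a), we use
$$\mathbb EQ(k)-\bar S(k)=\int\big((t*t)(x/R)-1\big)\,j(k|x|)\,c_2(dx),\qquad|(t*t)(z)-1|\le C\min(1,|z|^2).$$
Put $s=k|x|$. By (3), the modulus of the integrand, multiplied by $T^\nu$, is at most $CT^\nu\min(1,s^2/T^2)(1+s)^{-\nu}$. This is at most $C$ for all $s$, and at most $CT^{-(2-\nu)/2}\min(1,s^2)$ for $s\le\sqrt T$. By (C.1),
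$$T^\nu k^{-\alpha}|\mathbb EQ(k)-\bar S(k)|\le CT^{-(2-\nu)/2}+Ck^{-\alpha}|c_2|\big(\{|x|>\sqrt T/k\}\big).$$
The last term is $O(T^{-\alpha/2})$. When $\alpha=0$ it still tends to zero, because $|c_2|$ is finite and $k\le2k_0$. ∎

**Parts 1 and 2 for $Q$.** On $(0,k_0]$, both $\bar S(k)$ and $(\int S(ku)^2\sigma(du))^{1/2}$ have order $k^\alpha$.

By Lemma D.1, the joint cumulants of order $m\ge2$ of the variables $T^\nu k^{-\alpha}Q(\lambda_ik)$ are $O(T^{-\nu(m-2)})$. They tend to zero for $m\ge3$. Lemma D.2 identifies the covariances, and Lemma D.3 allows us to centre at $\bar S$. The method of moments gives part 2 with $Q$ in place of $\widehat S_t$.

For part 1, fix $R$ and put $Z(T)=Q(T/R)-\mathbb EQ(T/R)$. With $t_l(x)=x_lt(x)$,
$$\frac{d}{dT}\,\zeta_t(Tu/R)=-i\sum_{l=1}^du_l\,\zeta_{t_l}(Tu/R).$$
So both $k^{-\alpha}Z(T)$ and $k^{-\alpha}Z'(T)$ are centred finite sums of forms covered by Lemma D.1. Their $L^{2m}$ norms are therefore $O(T^{-\nu})$ for every $m$. For integers $1\le n\le k_0R$, the inequality $\sup_{[n,n+1]}|Z|\le\int_n^{n+1}(|Z|+|Z'|)$ then gives
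$$\mathbb E\Big[\Big(n^{\nu-\eta}(n/R)^{-\alpha}\sup_{[n,n+1]}|Z|\Big)^{2m}\Big]\le C_m\,n^{-2m\eta}.$$
For $2m\eta>1$, the right-hand side is summable in $n$, and it does not depend on $R$. Together with Lemma D.3, this proves part 1 for $Q$.

**From $Q$ to $\widehat S_t$.** We have $\widehat\rho-1=R^{-d/2}\zeta_t(0)/\hat t(0)$, and
$$\widehat\rho\,\widehat S_t(k)=\int\Big|\zeta_t(ku)-\zeta_t(0)\frac{\hat t(Tu)}{\hat t(0)}\Big|^2\sigma(du). \tag{D.4}$$
By (2) and (C.2), $\mathbb E|\zeta_t(0)|^2=O(R^{-\alpha})$. For $k\ge1/R$ we have $R^{-\alpha}\le k^\alpha$. The triangle inequality in $L^2(\sigma)$ and the decay of $\hat t$ give
$$\Big|\sqrt{\widehat\rho\,\widehat S_t(k)}-\sqrt{Q(k)}\Big|\le O_{\mathbb P}(1)\,k^{\alpha/2}\,T^{-d},$$
with a random factor that does not depend on $k$. Also $T^\nu|\widehat\rho-1|=O_{\mathbb P}(R^{-1/2})$, uniformly in $k\le k_0$. Since $\sup_{1/R\le k\le k_0}k^{-\alpha}Q(k)=O_{\mathbb P}(1)$, parts 1 and 2 pass from $Q$ to $\widehat S_t$.

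**Part 3.** Fix $T>0$ and let $k=T/R\to0$. By (D.4),
$$k^{-\alpha}\,\widehat\rho\,\widehat S_t(k)=\int|M_k(\varphi_u)|^2\sigma(du),\qquad
\varphi_u(x)=T^{-d/2}\,t(x/T)\Big(e^{-iu\cdot x}-\frac{\hat t(Tu)}{\hat t(0)}\Big).$$
Let $\mathcal G$ be the centred stationary Gaussian generalized field with $\mathbb E|\mathcal G(\varphi)|^2=(2\pi)^{-d}\int|\hat\varphi(q)|^2|q|^\alpha dq$.

We have $G(q)\to c|q|^\alpha$. By Proposition 5 and dominated convergence, the joint cumulants of the variables $M_k(\varphi_u)$ converge to those of $\sqrt c\,\mathcal G(\varphi_u)$, and they are bounded uniformly in the directions $u$. Since $\overline{\varphi_u}=\varphi_{-u}$, all moments of $\int|M_k(\varphi_u)|^2\sigma(du)$ converge to those of $c\int|\mathcal G(\varphi_u)|^2\sigma(du)$.

This last variable is a weighted sum of independent $\chi_1^2$ variables, with nonnegative summable weights that are not all zero. It is therefore nondegenerate and determined by its moments. Since $\widehat\rho\to1$ in probability and $S(k)\sim ck^\alpha$,
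$$\frac{\widehat S_t(T/R)}{S(T/R)}\ \Longrightarrow\ \int|\mathcal G(\varphi_u)|^2\sigma(du),$$
and the limit depends only on $d,\alpha,t$ and $T$. ∎
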